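\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Ergodicity Theorem for the AcAF Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for dynamic tail risk depends on the stability of the underlying time series. Ji, Li and Zhang showed that the latent process of their autoregressive conditional accelerated Fr\'echet (AcAF) model is stationary and geometrically ergodic when its feedback parameters are positive and its three autoregressive coefficients are distinct numbers in $[0,1)$. This paper gives a one-page proof. We compare the observations with independent uniform variables and obtain a contraction in total variation, without using irreducibility, aperiodicity or a drift theorem. The proof works under a weaker distinctness condition, which is also necessary for convergence in total variation from every initial state. We add a short proof of the consistency and asymptotic normality of a local likelihood maximizer, assuming that the autoregressive coefficients lie in $(0,1)$ and that those of the two tail indices differ.
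\end{abstract}

{\bf Keywords}: geometric ergodicity, extreme value analysis, nonlinear time series, total variation, conditional maximum likelihood.

\section{Introduction}

A Markov chain is geometrically ergodic if its distribution approaches equilibrium exponentially fast in total variation, whatever the initial state. In a model of financial losses, this property ensures that the unobserved initial risk level is forgotten and that averages over time estimate stationary quantities. It can be delicate when several latent parameters are updated from a single observation. One step of the chain is then confined to a curve, and the transition laws from two nearby states can be mutually singular.

Dynamic models for maxima are of this kind. Zhao, Zhang and Chen \cite{ZZC} introduce the autoregressive conditional Fr\'echet (AcF) model, which has a varying scale and one varying tail index. Ji, Li and Zhang \cite{JLZ} add a second, competing tail index to separate two sources of systemic risk. Their main probabilistic result \cite[Theorem 2.2]{JLZ} is that the latent process of this AcAF model is stationary and geometrically ergodic, provided that the feedback parameters are positive and the autoregressive coefficients are distinct and lie in $[0,1)$. That theorem is the subject of this paper.

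The established route to such results uses the theory of irreducible Markov chains. One finds an attracting state or set, checks a rank condition, deduces that the chain is an irreducible aperiodic T-chain whose compact sets are small, and applies a drift theorem. Chan and Tong \cite{CT}, Meyn and Tweedie \cite[Chapters 7 and 15]{MT} and Chotard and Auger \cite{CA} supply the general criteria, and \cite{FV} is a recent application. As we recall it, the proof for the AcF model in \cite{ZZC} follows \cite{CT}. The appendix of \cite{JLZ} was not available to us, so our comparison is with this route rather than with that text. A second line of work avoids irreducibility by coupling: Douc, Doukhan and Moulines \cite{DDM} and Doukhan, Neumann and Truquet \cite{DNT} treat observation-driven models, and Kapica and \'Sl\k{e}czka \cite{KS} treat random iterations with state-dependent probabilities. These methods give a unique stationary law or convergence in weaker metrics, which does not by itself yield convergence of the latent state in total variation.

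We make three contributions. First, we prove the theorem of \cite{JLZ} directly from the inverse function theorem, the continuity of translation in $L^1$ and Banach's fixed point theorem. The rank condition survives as one Vandermonde matrix. No attractor, irreducibility measure or period has to be found, and no convergence theorem for Markov chains is quoted. Second, the same proof shows that two autoregressive coefficients may coincide, unless they are positive and the corresponding feedback exponents coincide too. In that remaining case geometric ergodicity fails, although a unique stationary law exists and is ergodic. Third, we give a short proof of the two estimation theorems of \cite{JLZ}, for an interior true parameter whose two tail indices have different autoregressive coefficients. The proof of the main theorem does not use this last part.

Section \ref{sec:model} describes the model and states the ergodicity results. Section \ref{sec:est} deals with the conditional maximum likelihood estimator (cMLE), and Section \ref{sec:con} concludes. Complete proofs are in the Appendix. Results of \cite{JLZ} are numbered as in its arXiv version.

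\section{The AcAF model}\label{sec:model}

\subsection{Background and motivation}

The latent state of the AcAF model follows a stable linear recursion with bounded inputs. If the inputs were independent of the state, changing the initial value would only translate the law at time $m$, by an exponentially small vector. A small translation hardly changes a law that has a density, so the two laws would overlap.

In the model, the law of each input does depend on the state. However, the observations have a positive continuous density. Over a fixed horizon, their joint law therefore contains a fixed fraction of the law of independent uniform variables. The overlap persists on that fraction, and any uniform overlap gives a contraction.

The ingredients of this argument are classical. The passage from overlap to contraction goes back to Doeblin and Dobrushin \cite{Dob}. Translation estimates in $L^1$ are used to prove mixing of linear processes \cite{PT}, and the Jacobian computation is the controllability rank condition of \cite[Chapter 7]{MT}. The simplification comes from applying them to the process with independent inputs.

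\subsection{Model specification}

The AcAF model of \cite{JLZ} is
\begin{align*}
Q_t&=\mu+\sigma_t\max\big(Y_{1t}^{1/\alpha_{1t}},Y_{2t}^{1/\alpha_{2t}}\big),\\
\log\sigma_{t+1}&=\beta_0+\beta_1\log\sigma_t-\beta_2e^{-\beta_3Q_t},\\
\log\alpha_{1,t+1}&=\gamma_0+\gamma_1\log\alpha_{1t}+\gamma_2e^{-\gamma_3Q_t},\\
\log\alpha_{2,t+1}&=\delta_0+\delta_1\log\alpha_{2t}+\delta_2e^{-\delta_3Q_t}.
\end{align*}
The $Y_{jt}$ are unit Fr\'echet variables, independent of each other and of the initial state. Throughout we assume
\begin{equation}\label{par}
\beta_0,\gamma_0,\delta_0,\mu\in\mathbb R,\qquad
\beta_1,\gamma_1,\delta_1\in[0,1),\qquad
\beta_2,\beta_3,\gamma_2,\gamma_3,\delta_2,\delta_3>0.
\end{equation}

Put $X_t=(\log\sigma_t,\log\alpha_{1t},\log\alpha_{2t})^T$. For $i=1,2,3$, let $(\omega_i,a_i,k_i,b_i)$ stand for $(\beta_0,\beta_1,-\beta_2,\beta_3)$, $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$ and $(\delta_0,\delta_1,\delta_2,\delta_3)$, respectively. Then
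\begin{equation}\label{rec}
X_{t+1}=AX_t+g(Q_t),\qquad A=\operatorname{diag}(a_i),\qquad g_i(q)=\omega_i+k_ie^{-b_iq}.
\end{equation}
Given the past and $X_t=x=(\log\sigma,\log\alpha_1,\log\alpha_2)^T$, the positive variable $Q_t-\mu$ has distribution function and density
\begin{equation}\label{dens}
F(x,v)=\exp\Big\{-\sum_{j=1}^2(\sigma/v)^{\alpha_j}\Big\},\qquad
f(x,v)=\frac{F(x,v)}{v}\sum_{j=1}^2\alpha_j(\sigma/v)^{\alpha_j}.
\end{equation}
In particular, $f$ is positive and continuous on $\mathbb R^3\times(0,\infty)$.

\subsection{Stationarity and ergodicity}

Let $P$ be the transition kernel of $\{X_t\}$. We write $|\cdot|$ for the Euclidean norm and $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$ for the total variation distance. This distance is unchanged when $X_t$ is replaced by $(\sigma_t,\alpha_{1t},\alpha_{2t})$. Our distinctness condition is
\begin{equation}\label{D}
\text{there are no $i\ne j$ with $a_i=a_j>0$ and $b_i=b_j$.}\tag{D}
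\end{equation}
It holds whenever $\beta_1,\gamma_1,\delta_1$ are pairwise distinct, so the next result contains \cite[Theorem 2.2]{JLZ}.

\begin{theorem}[Geometric ergodicity]\label{main}
Under \eqref{par} and \eqref{D}, the chain $\{X_t\}$ has a unique invariant probability $\pi$. It has compact support, and there are $C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{rate}
\|P^n(x,\cdot)-\pi\|\le C(1+|x|)\rho^n\qquad\text{for all }x\in\mathbb R^3,\ n\ge0.
\end{equation}
If $X_0\sim\pi$, then $\{(X_t,Q_t)\}$ is strictly stationary and ergodic.
\end{theorem}

Appendix \ref{app:main} contains the whole proof.

\begin{remark}\label{general}
The proof uses only the form \eqref{rec}, with $0\le a_i<1$, $k_i\neq0$, $b_i>0$ and \eqref{D}, and the positivity and joint continuity of $f$. It is valid in every dimension. Under these conditions it also covers the AcF model and the models with more than two tail indices suggested in \cite[Remark 6]{JLZ}.
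\end{remark}

Condition \eqref{D} cannot be weakened.

\begin{proposition}[Sharpness]\label{sharp}
Suppose that \eqref{par} holds and \eqref{D} fails. There is still a unique invariant probability $\pi$, it has compact support, and $\{(X_t,Q_t)\}$ is strictly stationary and ergodic when $X_0\sim\pi$. However, $\|P^n(x,\cdot)-\pi\|=1$ for every $n$ and every $x$ outside a certain plane.
\end{proposition}

This is proved in Appendix \ref{app:sharp}.

\begin{remark}
The hypothesis of \cite{JLZ} is printed as $0\le\beta_1\ne\gamma_1\ne\delta_1<1$, which we read as pairwise distinctness in $[0,1)$. If it is read as allowing $\beta_1=\delta_1$, then Theorem \ref{main} still applies, except when $\beta_1=\delta_1>0$ and $\beta_3=\delta_3$. In that case geometric ergodicity on $\mathbb R^3$ is false by Proposition \ref{sharp}.
\end{remark}

\section{Parameter estimation}\label{sec:est}

Let $\theta$ collect the thirteen parameters, and let $\{Q_t\}_{t\in\mathbb Z}$ be the stationary process with true parameter $\theta_0$. Running \eqref{rec} with parameter $\theta$ from the infinite past, or from a fixed value $\tilde x$ at time $1$, gives
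\begin{equation}\label{filter}
X_t(\theta)=\sum_{j\ge0}A^jg(Q_{t-1-j}),\qquad
\tilde X_t(\theta)=X_t(\theta)+A^{t-1}\{\tilde x-X_1(\theta)\}.
\end{equation}
Set $f(x,v)=0$ for $v\le0$ and $l_t(\theta)=\log f(X_t(\theta),Q_t-\mu)$. Define $\tilde l_t$ in the same way from $\tilde X_t$. The conditional log-likelihood, the score and the Fisher information are
\[
\tilde L_n(\theta)=\frac1n\sum_{t=1}^n\tilde l_t(\theta),\qquad
\psi_t=\nabla l_t(\theta_0),\qquad M_0=E(\psi_t\psi_t^T).
\]

\begin{theorem}[Consistency and asymptotic normality]\label{mle}
Suppose that $\theta_0$ satisfies \eqref{par} with $\beta_1,\gamma_1,\delta_1>0$ and $\gamma_1\ne\delta_1$. Fix $\tilde x\in\mathbb R^3$ and $0<r<1/2$, and let $B_n=\{\theta:|\theta-\theta_0|\le n^{-r}\}$. With probability tending to one, $\tilde L_n$ has a unique maximizer $\hat\theta_n$ over $B_n$, and it is an interior point. The matrix $M_0$ is positive definite, and
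\[
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,M_0^{-1}).
\]
The sample covariance matrix of $\nabla\tilde l_t(\hat\theta_n)$, $1\le t\le n$, converges in probability to $M_0$.
\end{theorem}

This gives Theorems 3.1 and 3.2 of \cite{JLZ}. There $\theta_0$ is an interior parameter, and $\gamma_1\ne\delta_1$ is part of the model specification. We do not treat their Proposition 3.3, which concerns uniqueness over a larger set.

The proof, in Appendix \ref{app:mle}, is Cram\'er's classical local argument \cite{Cra}. The obstacle is that the support depends on $\mu$, as in the problems studied by Smith \cite{Smi}. It disappears on $B_n$ because $Q_t-\mu_0$ has negative moments of every order.

\section{Conclusion}\label{sec:con}

Under \eqref{par} and \eqref{D}, a power of the AcAF transition kernel is a contraction on the probability measures carried by an absorbing ball. One comparison with independent inputs proves this, and stationarity, uniqueness and the geometric rate follow together. Within \eqref{par}, the only obstruction to geometric ergodicity is a pair of recursions with the same positive autoregressive coefficient and the same feedback exponent. The argument applies unchanged to other positive, jointly continuous observation densities. Its constants come from compactness, so it does not identify the best rate $\rho$.

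\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

Iterating \eqref{rec} from $X_0=x$ gives
\begin{equation}\label{iter}
X_n=A^nx+\sum_{j=0}^{n-1}A^jg(Q_{n-1-j}).
\end{equation}
Fix $a\in(0,1)$ with $a\ge\max_i a_i$, and let $G=\sup_{q>\mu}|g(q)|<\infty$. Since $|X_{t+1}|\le a|X_t|+G$, the chain never leaves the ball $K=\{y:|y|\le1+G/(1-a)\}$, and $X_n\in K$ as soon as $a^n|x|\le1$.

\medskip\noindent
{\bf Step 1: independent inputs.}
Let $E$ be the range of $A$. It is spanned by the coordinates with $a_i>0$; call their number $d$. By \eqref{D}, the corresponding $d$ lines $h\mapsto\log a_i-b_ih$ are different. So for some $h>0$ the $d$ positive numbers $z_i=a_ie^{-b_ih}$ are distinct. At the point $q_j=\mu+1+jh$, the map
\[
\Phi(q_1,\dots,q_d)=\sum_{j=1}^dA^jg(q_j)\in E
\qquad\text{has}\qquad
\frac{\partial\Phi_i}{\partial q_j}=-k_ib_ie^{-b_i(\mu+1)}z_i^{\,j}.
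\]
This is a Vandermonde matrix with nonzero row factors, so $\Phi$ is a diffeomorphism near that point. Let $U_0,U_1,\dots$ be independent, with $U_j$ uniform on $I_j=\mu+1+jh+[0,\eta]$. For a sufficiently small $\eta>0$, the vector $S=\Phi(U_1,\dots,U_d)$ has a density on $E$. Since translation is continuous in $L^1$, the laws of $S+u$ and $S$ are within distance $1/2$ for all sufficiently small $u\in E$. (If $d=0$, then $E=\{0\}$ and this is trivial.)

Choose $m>d$ so large that this applies to $u=A^m(x-y)$ for all $x,y\in K$. Let $\nu_x$ be the law of
\[
A^mx+\sum_{j=0}^{m-1}A^jg(U_j).
\]
The sum is $S$ plus a vector independent of $S$, and adding an independent vector does not increase the total variation distance. Hence
\begin{equation}\label{half}
\|\nu_x-\nu_y\|\le1/2\qquad(x,y\in K).
\end{equation}

\medskip\noindent
{\bf Step 2: comparison.}
Given $X_0=x$, the density of $(Q_0,\dots,Q_{m-1})$ is $\prod_{t=0}^{m-1}f(x_t,q_t-\mu)$, where $x_0=x$ and $x_{t+1}=Ax_t+g(q_t)$. It is positive and continuous on the compact set $K\times I_{m-1}\times\dots\times I_0$. So there is $\varepsilon\in(0,1)$ such that, for every $x\in K$, it is at least $\varepsilon$ times the density of $(U_{m-1},\dots,U_0)$. By \eqref{iter}, $P^m(x,\cdot)-\varepsilon\nu_x$ is then a nonnegative measure of mass $1-\varepsilon$. With \eqref{half}, this gives
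\begin{equation}\label{overlap}
\|P^m(x,\cdot)-P^m(y,\cdot)\|\le(1-\varepsilon)+\varepsilon/2=:\lambda<1\qquad(x,y\in K).
\end{equation}

\medskip\noindent
{\bf Step 3: contraction.}
By \eqref{overlap}, each function $x\mapsto P^m(x,B)$ has oscillation at most $\lambda$ on $K$. Integrating it against $\nu-\nu'$ gives $\|\nu P^m-\nu'P^m\|\le\lambda\|\nu-\nu'\|$ for all probabilities $\nu,\nu'$ on $K$. These form a complete metric space, so $P^m$ has a unique fixed point $\pi$ among them. As $\pi P$ is also a fixed point, $\pi P=\pi$. With $\rho=\max(a,\lambda^{1/m})$ we obtain
\begin{equation}\label{onK}
\|P^n(x,\cdot)-\pi\|\le\lambda^{\lfloor n/m\rfloor}\le\rho^n/\lambda\qquad(x\in K).
\end{equation}

For general $x$, let $s\ge0$ be the least integer with $a^s|x|\le1$. Then $X_s\in K$, so $\|P^n(x,\cdot)-\pi\|\le\rho^{n-s}/\lambda$, a bound that is trivial for $n<s$. Since $\rho^{-s}\le a^{-s}\le(1+|x|)/a$, this proves \eqref{rate}. By bounded convergence, any invariant probability $\pi'$ satisfies $\pi'=\pi'P^n\to\pi$, so $\pi'=\pi$.

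Finally, let $X_0\sim\pi$, so that $\{(X_t,Q_t)\}$ is stationary. If an event $B$ depends on times before $t$ and an event $B'$ on times from $t+n$ onward, the Markov property and \eqref{onK} give $|\Pr(B\cap B')-\Pr(B)\Pr(B')|\le\rho^n/\lambda$. The process is therefore mixing, hence ergodic. \qed

\subsection{Proof of Proposition \ref{sharp}}\label{app:sharp}

For a pair $i\ne j$ with $a_i=a_j>0$ and $b_i=b_j$, put
\[
\Delta(x)=\frac{x_i-\omega_i/(1-a_i)}{k_i}-\frac{x_j-\omega_j/(1-a_j)}{k_j}.
\]
By \eqref{rec}, $\Delta(X_n)=a_i^n\Delta(X_0)\to0$. Hence every invariant probability is carried by the plane $\{\Delta=0\}$. A chain started on this plane stays on it, and a chain started off it never enters it.

The intersection of these planes over all such pairs is thus an absorbing affine subspace that carries every invariant probability. Parametrize it by keeping one coordinate from each group with a common $a_i>0$ and a common $b_i$, together with all coordinates that have $a_i=0$. The retained coordinates satisfy \eqref{rec} and \eqref{D}, with a positive continuous observation density. By Remark \ref{general}, Theorem \ref{main} applies to them and gives the assertions about $\pi$ and the stationary process. If $\Delta(x)\ne0$, the plane $\{\Delta=0\}$ has mass $1$ under $\pi$ and mass $0$ under $P^n(x,\cdot)$. \qed

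\subsection{Proof of Theorem \ref{mle}}\label{app:mle}

We use $(\omega_i,a_i,k_i,b_i)_{i\le3}$ and $\mu$ as coordinates. The constants $C,c>0$ are nonrandom and may change from line to line. By Theorem \ref{main} and Proposition \ref{sharp}, the process is ergodic and $X_t$ is bounded, so $X_t=X_t(\theta_0)$. Let $\mathcal F_t$ be generated by $\{Q_s:s\le t\}$, and put $V_t=Q_t-\mu_0$.

\medskip\noindent
{\bf Step 1: a bound on the derivatives.}
On a small closed ball around $\theta_0$, the $a_i$ stay away from $1$, and each function $q^je^{-b_iq}$ is uniformly bounded for $q>\mu_0$. Differentiate \eqref{filter} term by term. On this ball, the derivatives of orders $0$ to $3$ of $X_t(\theta)$ are bounded by $C$, and those of $\tilde X_t(\theta)-X_t(\theta)$ by $C\kappa^t$, for some $\kappa\in(0,1)$.

Let $x$ range over a fixed ball, and put $w(v)=1+v^{-1}+|\log v|$ and $y_j=\alpha_j\log(\sigma/v)$. By \eqref{dens},
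\[
\log f(x,v)=-\log v+\log(e^{x_2+y_1}+e^{x_3+y_2})-e^{y_1}-e^{y_2}.
\]
Every derivative of positive order of $(s,s')\mapsto\log(e^s+e^{s'})$ is bounded. Also, $e^{y_j}$ and the derivatives of $y_j$ up to order three are bounded by $Cw(v)^C$. Hence, for every partial derivative $\partial$ in $(x,v)$ of order $1$, $2$ or $3$,
\begin{equation}\label{env}
|\partial\log f|\le Cw(v)^C,\qquad|\partial f|\le Cw(v)^Cf.
\end{equation}
Formula \eqref{dens} also gives
\begin{equation}\label{tails}
f(x,v)\le C\exp(-cv^{-c})\quad(0<v\le1),\qquad f(x,v)\le Cv^{-1-c}\quad(v\ge1).
\end{equation}
Thus $w(V_t)$ has moments of all orders. Taking $p>1/r$, we get
\[
\Pr\Big(\min_{1\le t\le n}V_t<2n^{-r}\Big)\le n(2n^{-r})^pE(V_1^{-p})\to0.
\]
Outside this event, $V_t/2\le Q_t-\mu\le2V_t$, and so $w(Q_t-\mu)\le2w(V_t)$, for all $1\le t\le n$ and $\theta\in B_n$. For large $n$, the chain rule, \eqref{env} and the mean value theorem then give
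\begin{equation}\label{lip}
|\nabla^j\tilde l_t(\theta)-\nabla^jl_t(\theta_0)|\le(|\theta-\theta_0|+\kappa^t)D_t\qquad(j=1,2;\ \theta\in B_n;\ 1\le t\le n).
\end{equation}
Here $D_t=Cw(V_t)^C$ is stationary and has all moments. We also have $|\nabla^jl_t(\theta_0)|\le D_t$ for $j=1,2$, with no exceptional event.

\medskip\noindent
{\bf Step 2: score and Hessian.}
By \eqref{env} and \eqref{tails}, $f(x,q-\mu)$ is twice continuously differentiable in $(x,\mu)$, including at $q=\mu$. Locally uniformly in $(x,\mu)$, its derivatives up to order two are bounded by the integrable function $C(1+|q|)^{-1-c}$. We may therefore differentiate $\int f(X_t(\theta),q-\mu)\,dq=1$ twice under the integral. This yields $E(\psi_t\mid\mathcal F_{t-1})=0$ and $E\nabla^2l_t(\theta_0)=-M_0$.

Billingsley's theorem \cite{Bil}, with the Cram\'er--Wold device, states that $n^{-1/2}\sum_{t=1}^n\psi_t$ converges in law to $N(0,E\psi_1\psi_1^T)$ for any stationary, ergodic, square-integrable martingale difference sequence. Since $\sum_{t\ge1}\kappa^tD_t<\infty$ almost surely, \eqref{lip} and the ergodic theorem give
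\begin{equation}\label{limits}
\sqrt n\,\nabla\tilde L_n(\theta_0)\xrightarrow{d}N(0,M_0),\qquad
\sup_{\theta\in B_n}|\nabla^2\tilde L_n(\theta)+M_0|\xrightarrow{p}0.
\end{equation}

\medskip\noindent
{\bf Step 3: $M_0$ is positive definite.}
All parameters in this step are the true ones. Given $\mathcal F_{t-3}$, the difference $\log\alpha_{1t}-\log\alpha_{2t}$ is a constant plus
\[
\gamma_2e^{-\gamma_3Q_{t-1}}-\delta_2e^{-\delta_3Q_{t-1}}
+\gamma_1\gamma_2e^{-\gamma_3Q_{t-2}}-\delta_1\delta_2e^{-\delta_3Q_{t-2}}.
\]
This analytic function of $(Q_{t-1},Q_{t-2})$ is constant only if $(\gamma_1,\gamma_2,\gamma_3)=(\delta_1,\delta_2,\delta_3)$, which is excluded. Its level sets are therefore Lebesgue null. Since the pair has a conditional density, $\alpha_{1t}\ne\alpha_{2t}$ almost surely.

Suppose that $u^TM_0u=0$, so that $u^T\psi_t=0$ almost surely for every $t$. Let $\xi_t$ be the derivative of $X_t(\theta)$ at $\theta_0$ in direction $u$; it is $\mathcal F_{t-1}$-measurable. Because $V_t$ has a positive conditional density, almost surely
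\[
\xi_t^T\nabla_xf(X_t,v)-u_\mu\partial_vf(X_t,v)=0\qquad\text{for all }v>0.
\]
Integrating from $0$ to $v$ gives the same identity for $F$. After division by $-F$, it reads
\[
\sum_{j=1}^2\alpha_{jt}(\sigma_t/v)^{\alpha_{jt}}
\big\{u_\mu/v+\xi_{j+1,t}\log(\sigma_t/v)+\xi_{1,t}\big\}=0\qquad(v>0).
\]
The functions $v^{-p}$ and $v^{-p}\log v$, $p\in\mathbb R$, are linearly independent. The highest power of $1/v$ gives $u_\mu=0$. The logarithmic terms give $\xi_{2,t}=\xi_{3,t}=0$, because $\alpha_{1t}\ne\alpha_{2t}$. Then $\xi_{1,t}=0$ as well.

Now differentiate \eqref{rec} in direction $u$ and use $\xi_t=\xi_{t+1}=0$:
\[
u_{\omega_i}+u_{a_i}X_{i,t}+(u_{k_i}-u_{b_i}k_iQ_t)e^{-b_iQ_t}=0\qquad\text{almost surely}.
\]
Condition on $\mathcal F_{t-1}$. The functions $1$, $e^{-b_iq}$ and $qe^{-b_iq}$ are linearly independent, so $u_{k_i}=u_{b_i}=0$ and $u_{\omega_i}+u_{a_i}X_{i,t}=0$. The variable $X_{i,t}$ is not constant, since given $\mathcal F_{t-2}$ it is strictly monotone in $Q_{t-1}$. Hence $u=0$.

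\medskip\noindent
{\bf Step 4: the maximizer.}
By \eqref{limits} and Step 3, with probability tending to one all eigenvalues of $\nabla^2\tilde L_n$ are at most $-2c$ throughout $B_n$. Then $\tilde L_n$ is strictly concave on $B_n$, and on the boundary of $B_n$
\[
\tilde L_n(\theta)-\tilde L_n(\theta_0)\le n^{-r}|\nabla\tilde L_n(\theta_0)|-cn^{-2r}.
\]
As $r<1/2$, the right side is negative with probability tending to one. The maximizer $\hat\theta_n$ is then unique and interior. Integrating the Hessian along the segment from $\theta_0$ to $\hat\theta_n$ gives
\[
0=\nabla\tilde L_n(\theta_0)-\{M_0+o_p(1)\}(\hat\theta_n-\theta_0),
\]
and the normal limit follows from \eqref{limits}. Finally, \eqref{lip} gives $n^{-1}\sum_{t=1}^n|\nabla\tilde l_t(\hat\theta_n)-\psi_t|^2\to0$ in probability. The sample covariance of the estimated scores thus has the same limit as that of the $\psi_t$, which is $M_0$ by the ergodic theorem. \qed

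\end{document}
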